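\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate,1]{label={(\roman*)},itemsep=2pt,topsep=3pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rn}{\mathbf{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pt}{\mathcal{P}_2(\Rn)}
\newcommand{\LS}{\operatorname{LSF}}
\newcommand{\Symp}{\operatorname{Sym}^+}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\Orth}{\operatorname{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\Bary}{\mathscr{B}}
\newcommand{\bl}{{\boldsymbol{\lambda}}}
\newcommand{\Ck}{\mathcal{C}_\kappa}
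\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\eps}{\varepsilon}

\title{\bfseries\large SHARP STABILITY FOR THE CLOSURE UNDER BARYCENTERS OF LOCATION-SCATTER FAMILIES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
We prove that the distance by which 2-Wasserstein barycenters escape from a location-scatter family (LSF) with a normalized generator is comparable, from above and from below, to the distance of the generator from the radially symmetric measures. No regularity is assumed. For the lower bound it suffices to test midpoints of pairs whose scatter matrices have condition number less than a fixed $\kappa>3+2\sqrt2$, and we give a counterexample for every $\kappa<3+2\sqrt2$. Finally, we show that if the generator is absolutely continuous and not radially symmetric, then almost every midpoint lies outside the LSF.
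\end{abstract}

\section{Introduction}

Let $\Pt$, $n\geq2$, be the space of probability measures with finite second moments, with the quadratic Wasserstein distance $W_2$. The barycenters of $\mu_1,\dots,\mu_N\in\Pt$ with weights $\bl=(\lambda_1,\dots,\lambda_N)$, where $\lambda_j\geq0$ and $\sum_j\lambda_j=1$, are the elements of
\[
\Bary_\bl(\mu_1,\dots,\mu_N):=\operatorname*{argmin}_{\nu\in\Pt}\sum_{j=1}^N\lambda_jW_2^2(\mu_j,\nu).
\]
The notion is due to Agueh and Carlier \cite{AC}. For two measures with equal weights it gives the set $\Bary_{1/2}(\mu_1,\mu_2)$ of midpoints of McCann's geodesics \cite{McCann}.

Barycenters can rarely be computed, and the best known exceptions in dimension $n\geq2$ occur in location-scatter families
\[
\LS(\mu):=\{(f_{A,m})_\#\mu:\ A\in\Symp,\ m\in\Rn\},\qquad f_{A,m}(x):=Ax+m,
\]
where $\Symp$ is the cone of symmetric positive definite matrices. The generator $\mu$ is called \emph{normalized} if its mean is $0$ and its covariance is the identity. It was asserted in \cite[Corollary 4.5]{ABCM} that $\LS(\mu)$ is closed under barycenters whenever $\mu$ is normalized and absolutely continuous. Aldrigo \cite{Aldrigo} recently found a planar counterexample, and proved the following substitute, which extends the Gaussian case of \cite{AC}.

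\begin{theorem}[Aldrigo]\label{th_A}
If $\mu\in\Pt$ is radially symmetric, then the only barycenter of the measures $(f_{A_j,m_j})_\#\mu\in\LS(\mu)$ with weights $\bl$ is $(f_{X_\bl,m_\bl})_\#\mu$. Here $m_\bl:=\sum_j\lambda_jm_j$, and $X_\bl$ is the unique solution in $\Symp$ of
\begin{equation}\label{eq_X}
X^2=\sum_{j=1}^N\lambda_j(XA_j^2X)^{1/2}.
\end{equation}
\end{theorem}

Other known results restrict the matrices or keep the symmetry. For admissible families of deformations, barycenters are obtained by averaging the deformations \cite{BLL}. For elliptical measures with different radial profiles, barycenters need not be elliptical \cite{CZ,dBMR}. The general stability theorem of Carlier, Delalande and M\'erigot \cite{CDM} can be used to perturb Theorem \ref{th_A}, but it requires compact supports and bounds on densities, it has H\"older exponent $1/6$, and it gives only an upper bound.

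In this paper we determine, up to constants and for every normalized generator, how far $\LS(\mu)$ is from being closed under barycenters. We measure the asymmetry of $\mu$ by
\[
\rho(\mu):=\inf\{W_2(\mu,\sigma):\ \sigma\in\Pt\text{ radially symmetric}\}.
\]
For $\kappa>1$ let $\Ck:=\{A\in\Symp:\|A\|\|A^{-1}\|<\kappa\}$, where $\|\cdot\|$ is the operator norm. With distances taken in $W_2$, we define
\[
\Delta_\kappa(\mu):=\sup\frac{\dist(\nu,\LS(\mu))}{\sum_j\lambda_j\|A_j\|},
\qquad
\delta_\kappa(\mu):=\sup_{A,B\in\Ck}\ \min_{\nu\in\Bary_{1/2}(A_\#\mu,B_\#\mu)}\frac{2\dist(\nu,\LS(\mu))}{\|A\|+\|B\|}.
\]
The first supremum runs over all $N$, all weights $\bl$, all $A_j\in\Ck$ and $m_j\in\Rn$, and all barycenters $\nu$ of the measures $(f_{A_j,m_j})_\#\mu$. The second quantity sees only pairs of measures, and only the most favorable midpoint of each pair. Clearly $\delta_\kappa\leq\Delta_\kappa$.

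\begin{theorem}\label{th_main}
Let $n\geq2$, $\kappa>1$ and $\kappa_*:=3+2\sqrt2$.
\begin{enumerate}
\item Let $\mu\in\Pt$, $A_1,\dots,A_N\in\Ck$ and $m_1,\dots,m_N\in\Rn$. Every barycenter $\nu$ of the measures $(f_{A_j,m_j})_\#\mu$ with weights $\bl$ satisfies
\[
W_2\big(\nu,(f_{X_\bl,m_\bl})_\#\mu\big)\leq(1+2\sqrt\kappa)\Big(\sum_{j=1}^N\lambda_j\|A_j\|\Big)\rho(\mu).
\]
\item If $\kappa>\kappa_*$, there is $c=c(n,\kappa)>0$ such that, for every normalized $\mu\in\Pt$,
\begin{equation}\label{eq_main}
c\,\rho(\mu)\leq\delta_\kappa(\mu)\leq\Delta_\kappa(\mu)\leq(1+2\sqrt\kappa)\,\rho(\mu).
\end{equation}
\item If $\kappa<\kappa_*$, there is a normalized $\mu\in\Pt$ with $\Delta_\kappa(\mu)=0<\rho(\mu)$.
\end{enumerate}
\end{theorem}

Theorem \ref{th_A} is the case $\rho(\mu)=0$ of (i). The main point is the lower bound in \eqref{eq_main}: if $\LS(\mu)$ is closed under midpoints up to an error $\eps$, then $\mu$ is within $\eps/c$ of a radially symmetric measure. This holds uniformly over all normalized generators, however singular or heavy-tailed. Since the two bounds match, the linear rate is optimal in both. The constant $c$ comes from a compactness argument and is not explicit, and we do not treat the endpoint $\kappa=\kappa_*$. The number $\kappa_*$ is Strang's threshold \cite{Strang} for the positivity of $AB+BA$. Its role in (iii) is elementary, and (ii) says that there is no other obstruction.

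For the generators considered in \cite{ABCM}, our method also shows that the phenomenon found in \cite{Aldrigo} is the rule.

\begin{theorem}\label{th_generic}
Let $n\geq2$, and let $\mu\in\Pt$ be normalized, absolutely continuous and not radially symmetric. Then the pairs $(A,B)$ for which the midpoint of $A_\#\mu$ and $B_\#\mu$ belongs to $\LS(\mu)$ form a relatively closed subset of $\Symp\times\Symp$ of Lebesgue measure zero.
\end{theorem}

The difficulty in both theorems is that a midpoint may lie in the family, or near it, without the optimal plan being known to be linear. We use the fact that the optimal plans between $A_\#\mu$ and $B_\#\mu$, pulled back to $\mu$, depend only on the product $AB$. One plan therefore produces an $n$-parameter family of midpoints. Comparing them gives rational identities in the parameters, and the poles of these identities force linearity.

\medskip
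\textbf{Structure of the paper.} Section \ref{sec_not} collects notation and known facts. Section \ref{sec_counter} contains the example required by Theorem \ref{th_main}(iii). The rest of Theorem \ref{th_main} is proved in Section \ref{sec_main}, and Theorem \ref{th_generic} in Section \ref{sec_generic}.

\section{Notation and preliminaries}\label{sec_not}

We write $I$ for the identity matrix, $|A|$ for the Frobenius norm, and $\so(n)$ for the space of antisymmetric matrices. A \emph{contraction} is a matrix $Q$ with $\|Q\|\leq1$. A measure is radially symmetric if it is invariant under $\Orth(n)$; as $n\geq2$, invariance under $\SO(n)$ is equivalent. For a random vector $x$ and $T\in\Symp$ we set
\[
\|x\|_T:=(\E\langle Tx,x\rangle)^{1/2},\quad \|x\|_2:=\|x\|_I,\quad W_T(\mu,\nu):=\min_{x\sim\mu,\,y\sim\nu}\|x-y\|_T .
\]
We use freely the gluing lemma, the compactness in $W_2$ of the set of couplings of two measures, and the fact that a coupling is $W_2$-optimal exactly when it is concentrated on the subdifferential of a convex function; see \cite{Villani}. We also need two further results.

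\begin{theorem}[Agueh--Carlier \cite{AC}; see also \cite{Aldrigo}]\label{th_AC}
The elements of $\Bary_\bl(\mu_1,\dots,\mu_N)$ are the laws of $b=\sum_j\lambda_jx_j$, where $(x_1,\dots,x_N)$ maximizes $\E|b|^2$ subject to $x_j\sim\mu_j$ for all $j$.
\end{theorem}

\begin{theorem}[Araki--Yamagami \cite{AY}]\label{th_AY}
Bounded operators $V_1,V_2$ between two Hilbert spaces satisfy
$\|(V_1^*V_1)^{1/2}-(V_2^*V_2)^{1/2}\|_{\rm HS}\leq\sqrt2\,\|V_1-V_2\|_{\rm HS}$.
\end{theorem}

Let $\mu$ be normalized. A \emph{$\mu$-pair} is a couple of random vectors $(x,y)$, both with law $\mu$, and its \emph{correlation} is $Q=\E[yx^\top]$. The correlations of $\mu$-pairs form a compact convex set $K_\mu$ of contractions, which contains $I$. We set
\[
\Phi_\mu(M):=\max_{Q\in K_\mu}\tr(MQ)=\max_{\mu\text{-pairs}}\E\langle x,My\rangle,
\]
and call a maximizing pair \emph{$M$-optimal}. If $A,B\in\Symp$, then $(x,y)$ is $AB$-optimal exactly when $(Ax,By)$ is $W_2$-optimal. For $R\in\Orth(n)$ let $D_\mu(R):=W_2(R_\#\mu,\mu)$. Then
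\begin{equation}\label{eq_D}
D_\mu(R)^2=2n-2\Phi_\mu(R^\top),\quad D_\mu(R^\top)=D_\mu(R),\quad D_\mu(RR')\leq D_\mu(R)+D_\mu(R').
\end{equation}
Averaging $R_\#\mu$ over $\SO(n)$ and using the convexity of $W_2^2(\cdot,\mu)$, we get
\begin{equation}\label{eq_r}
\rho(\mu)\leq r(\mu):=\max_{R\in\SO(n)}D_\mu(R)\leq\sqrt{2n}.
\end{equation}

If $\det M>0$, we denote by $R(M)$ the unique element of $\SO(n)$ with $MR(M)\in\Symp$. It is the only maximizer of $Q\mapsto\tr(MQ)$ among contractions, a fact that underlies the formula for $W_2$ between Gaussians \cite{OP,Gelbrich,BJL}. For symmetric $A$ we define $L_A:\so(n)\to\so(n)$ by $L_A\Omega:=A\Omega+\Omega A$. If $A$ has eigenvalues $a_1,\dots,a_n$, then $L_A$ has eigenvalues $a_i+a_j$ with $i<j$.

Finally, let $\M$ be the open set of matrices with $n$ distinct positive eigenvalues. The product of $A,B\in\Symp$ has positive eigenvalues, so $AB\in\M$ outside a proper algebraic set of pairs. For $M\in\M$ put
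\[
\F_M:=\{(A,B)\in\Symp\times\Symp:AB=M\},\qquad \F_M^\kappa:=\F_M\cap(\Ck\times\Ck).
\]

\begin{lemma}\label{lem_matrices}
\begin{enumerate}
\item Write $M\in\M$ as $M=\sum_i\ell_ip_iq_i^\top$, where $(p_i)$ and $(q_i)$ are dual bases. Then $\F_M$ consists of the pairs
\begin{equation}\label{eq_fiber}
A=\sum_{i=1}^nd_i\,p_ip_i^\top,\qquad B=\sum_{i=1}^n\frac{\ell_i}{d_i}\,q_iq_i^\top,\qquad d\in(0,\infty)^n,
\end{equation}
and $A^{-1}=\sum_id_i^{-1}q_iq_i^\top$. Locally, $(M,d)$ are smooth coordinates on $\{(A,B):AB\in\M\}$.
\item If $A\in\Symp$ has distinct eigenvalues, the map $B\mapsto R(AB)$ from $\Symp$ to $\SO(n)$ sends $I$ to $I$ and is a submersion at $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The matrix $A^{-1}M$ is symmetric if and only if $MA=AM^\top$. Writing $A=\sum_{i,j}d_{ij}p_ip_j^\top$, this reads $(\ell_i-\ell_j)d_{ij}=0$, which gives \eqref{eq_fiber}. Locally $\ell_i,p_i,q_i$ can be chosen to depend smoothly on $M$, and the inverse of $(M,d)\mapsto(A,B)$ is $M=AB$, $d_i=\langle Aq_i,q_i\rangle$.

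(ii) Differentiating the symmetry of $ABR$ at $B=R=I$ gives $L_A\dot R=\dot BA-A\dot B$. In an eigenbasis of $A$ the right-hand side has entries $(a_j-a_i)\dot B_{ij}$, so it ranges over all of $\so(n)$.
\end{proof}

\section{A counterexample below the threshold}\label{sec_counter}

Let $\kappa<\kappa_*$ and $A,B\in\Ck$. Kantorovich's inequality
\[
\langle Au,u\rangle\geq\frac{2\sqrt\kappa}{1+\kappa}|Au||u|
\]
shows that the angle between $u$ and $Au$ is at most $\alpha:=\arccos\frac{2\sqrt\kappa}{1+\kappa}<\frac\pi4$, and the same holds for $B$. Hence
\begin{equation}\label{eq_accretive}
\langle Au,Bu\rangle\geq\beta\|A\|\|B\||u|^2\quad\forall u\in\Rn,\qquad\beta:=\kappa^{-2}\cos2\alpha>0.
\end{equation}

For small $\eps>0$ let $\theta_i:=\eps^i$ for $1\leq i\leq n$, and $\theta_0:=1-\sum_{i\geq1}\theta_i$. Choose an orthogonal matrix of size $n+1$ with first column $(\sqrt{\theta_i})_{i=0}^n$, and write its rows as $\sqrt{\theta_i}\,(1,v_i)$ with $v_i\in\Rn$. Let $\mu$ give mass $\theta_i$ to $v_i$. Since the columns are orthonormal, $\mu$ is normalized. Since the rows are unit vectors, $|v_i|^2=\theta_i^{-1}-1$. We can therefore fix $\eps$ so that
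\[
(n+1)|v_{i-1}|<\beta|v_i|\qquad\forall\,1\leq i\leq n.
\]

Consider a cycle $i_1,\dots,i_l,i_{l+1}=i_1$ of $l\geq2$ distinct indices, the largest of which is $m$. By \eqref{eq_accretive},
\[
\sum_{j=1}^l\langle Av_{i_j},B(v_{i_j}-v_{i_{j+1}})\rangle\geq\|A\|\|B\|\big(\beta|v_m|^2-(n+1)|v_m||v_{m-1}|\big)>0.
\]
The off-diagonal part of a coupling of $\mu$ with itself has equal marginals, so it is a nonnegative combination of cycles. Thus every $\mu$-pair satisfies $\E\langle Ax,By\rangle\leq\E\langle Ax,Bx\rangle$, with equality only if $x=y$ almost surely.

Now let $A_1,\dots,A_N\in\Ck$, and discard the indices with $\lambda_j=0$. Expanding the square, we see that $\E|\sum_j\lambda_j(A_jx_j+m_j)|^2$ is maximal among couplings with $x_j\sim\mu$ exactly when $x_1=\dots=x_N$. By Theorem \ref{th_AC}, the only barycenter is $(f_{A,m_\bl})_\#\mu$ with $A=\sum_j\lambda_jA_j$. Hence $\Delta_\kappa(\mu)=0$. The radially symmetric measures form a closed set that does not contain $\mu$, so $\rho(\mu)>0$. This proves Theorem \ref{th_main}(iii).

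\section{Proof of Theorem \ref{th_main}}\label{sec_main}

We begin with the upper bound. It is a quantitative form of the completion of squares in \cite{Aldrigo}. That strongly convex potentials give stability of barycenters is known from the variance inequality of \cite{CMRS}.

\begin{proof}[Proof of Theorem \ref{th_main}(i)]
By Theorem \ref{th_AC}, the vectors $m_j$ only translate the barycenters by $m_\bl$, so we take $m_j=0$. Let $\sigma$ be radially symmetric, and put
\[
\eps:=W_2(\mu,\sigma),\quad a:=\sum_j\lambda_j\|A_j\|,\quad X:=X_\bl,\quad S_j:=(XA_j^2X)^{1/2},\quad T_j:=X^{-1}S_jX^{-1}.
\]
Then $\sum_j\lambda_jT_j=I$, and $R_j:=A_j^{-1}T_jX$ is orthogonal. We have $\|S_j\|\leq\|A_j\|\|X\|$, so \eqref{eq_X} gives $\|X\|\leq a$. The square root is operator monotone, so $S_j\geq\kappa^{-1}\|A_j\|X$. Therefore
\begin{equation}\label{eq_bounds}
\sum_j\lambda_j\|S_j\|\leq a^2,\qquad T_j\geq\frac{\|A_j\|}{\kappa a}I.
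\end{equation}

Let $\nu_j:=(T_j^{-1}A_j)_\#\mu=(XR_j^\top)_\#\mu$. For $u_j\sim\nu_j$, $b:=\sum_j\lambda_jT_ju_j$ and any square integrable random vector $v$,
\[
\sum_j\lambda_j\|u_j-v\|_{T_j}^2=\sum_j\lambda_j\|u_j\|_{T_j}^2-\|b\|_2^2+\|v-b\|_2^2 .
\]
By Theorem \ref{th_AC}, the left-hand side has a minimizer $(u_1,\dots,u_N,v)$ with $v=b\sim\nu$. As a competitor we take $u_j=Xz_j$ and $v=Xz$, where $z\sim\sigma$, $z_j\sim(R_j^\top)_\#\mu$ and $\|z_j-z\|_2=\eps$. Its cost is $\sum_j\lambda_j\|z_j-z\|_{S_j}^2\leq a^2\eps^2$. Hence both $\sum_j\lambda_jW_{T_j}^2(\nu_j,\nu)$ and $\sum_j\lambda_jW_{T_j}^2(\nu_j,X_\#\sigma)$ are at most $a^2\eps^2$. By \eqref{eq_bounds} and the triangle inequality,
\[
\kappa^{-1}W_2^2(\nu,X_\#\sigma)\leq\sum_j\lambda_jW_{T_j}^2(\nu,X_\#\sigma)\leq4a^2\eps^2.
\]
Since $W_2(X_\#\sigma,X_\#\mu)\leq a\eps$, it remains to take the infimum over $\sigma$.
\end{proof}

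We turn to the lower bound. Given $A,B\in\Symp$, a contraction $Q$ and $t\in\R$, define
\begin{equation}\label{eq_CU}
C_t:=\big(A^2+t(BQA+AQ^\top B)+t^2B^2\big)^{1/2},\qquad U_t:=C_t^{-1}(A+tBQ),
\end{equation}
the latter when $C_t$ is invertible, as it is for small $t$. Both are real analytic where $C_t$ is invertible. If $(x,y)$ has normalized marginals and correlation $Q$, then $C_t^2$ is the covariance of $w:=Ax+tBy$, and $U_t=\E[(C_t^{-1}w)x^\top]$. The first lemma selects one correlation that serves all the factorizations of a given product.

\begin{lemma}\label{lem_select}
Let $\mu$ be normalized and $M\in\M$. There is $Q\in K_\mu$ with $\tr(MQ)=\Phi_\mu(M)$ and the following property. For all $(A,B)\in\F_M^\kappa$ and $t>0$, some $M$-optimal pair $(x,y)$ has correlation $Q$ and satisfies
\begin{equation}\label{eq_select}
W_2\big(\law(Ax+tBy),(C_t)_\#\mu\big)\leq3(\|A\|+t\|B\|)\,\delta_\kappa(\mu).
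\end{equation}
\end{lemma}

\begin{proof}
We have $tB\in\Ck$, and $\LS(\mu)$ is invariant under dilations. By Theorem \ref{th_AC} there is an $M$-optimal pair such that the law of $w=Ax+tBy$ is within $(\|A\|+t\|B\|)\delta_\kappa(\mu)$ of $\LS(\mu)$. Define $C_t$ using the correlation of this pair. Let $z\sim\mu$ be coupled with $w$, and let $Y\in\Symp$ and $m\in\Rn$. Theorem \ref{th_AY}, applied to the operators $v\mapsto\langle v,w\rangle$ and $v\mapsto\langle v,Yz\rangle$ from $\Rn$ to $L^2$, gives $|C_t-Y|\leq\sqrt2\|w-Yz\|_2$. As $w$ and $z$ are centered,
\[
\|w-C_tz\|_2\leq(1+\sqrt2)\|w-Yz\|_2\leq3\|w-Yz-m\|_2,
\]
and \eqref{eq_select} follows.

If the convex function $\Phi_\mu$ is differentiable at $M$, all $M$-optimal pairs have the same correlation, and we are done. In general, choose points of differentiability $M_j\to M$ whose optimal correlations converge to some $Q$. By Lemma \ref{lem_matrices}(i), each $(A,B)\in\F_M^\kappa$ is a limit of pairs $(A_j,B_j)\in\F_{M_j}^\kappa$. A subsequence of the corresponding $\mu$-pairs converges in $W_2$. Its limit is $M$-optimal, has correlation $Q$, and satisfies \eqref{eq_select}.
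\end{proof}

\begin{lemma}\label{lem_inherit}
Let $\mu$ be normalized, $A,B\in\Symp$ and $t>0$. Let $(x,y)$ be an $AB$-optimal pair with correlation $Q$, and $w:=Ax+tBy$. Then $(Ax,w)$ is $W_2$-optimal. If $C_t$ is invertible and $\eps:=W_2(\law(C_t^{-1}w),\mu)$, then
\[
\min_{U\in K_\mu}|U_t-U|\leq\eps,\qquad\Phi_\mu(AC_t)\leq\tr(AC_tU_t)+|AC_t|\,\eps.
\]
\end{lemma}

\begin{proof}
If $By\in\partial\psi(Ax)$ with $\psi$ convex, then $w\in\partial(\frac12|\cdot|^2+t\psi)(Ax)$, which is the first claim. Put $z:=C_t^{-1}w$, and choose $\tilde z\sim\mu$ with $\|z-\tilde z\|_2=\eps$. Bessel's inequality gives $|U_t-\E[\tilde zx^\top]|\leq\eps$. Next, given any $\mu$-pair $(x',y')$, choose $z'$ with the law of $z$ and $\|z'-y'\|_2=\eps$. By the first claim,
\[
\E\langle Ax',C_ty'\rangle\leq\E\langle Ax',C_tz'\rangle+|AC_t|\eps\leq\E\langle Ax,w\rangle+|AC_t|\eps=\tr(AC_tU_t)+|AC_t|\eps.\qedhere
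\]
\end{proof}

When $\eps=0$ for all $t$, the function $s\mapsto\tr(AC_tU_s)$ is maximal at $s=t$. The next lemma shows that this condition is very restrictive.

\begin{lemma}\label{lem_pole}
Let $Q$ be a contraction and $\Sigma:=I-QQ^\top$. For $A,B\in\Symp$ define
\[
\Omega:=L_A^{-1}(BQ-Q^\top B),\qquad\I(A,B,Q):=\tr(B^2\Sigma)+\tr(Q^\top BA\Omega).
\]
\begin{enumerate}
\item We have $U_0=I$, $\dot U_0=\Omega$, and $\tr(AC_t\dot U_t)=-t\,\I(A,B,Q)+O(t^2)$ as $t\to0$.
\item Let $M\in\M$. If $\I(A,B,Q)=0$ for the pairs \eqref{eq_fiber} with $d$ in a set of positive measure, then $Q$ is orthogonal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $x$ and $\eta$ be independent centered Gaussian vectors with covariances $I$ and $\Sigma$. Put $y:=Qx+\eta$ and
\[
z_t:=C_t^{-1}(Ax+tBy)=U_tx+tC_t^{-1}B\eta .
\]
The covariance of $z_t$ is $I$, so $\E[\dot z_tz_t^\top]$ is antisymmetric. In particular, so is $\dot U_0$. Differentiating $C_tU_t=A+tBQ$ gives $\dot C_0+A\dot U_0=BQ$, and subtracting the transpose gives $\dot U_0=\Omega$. Antisymmetry also yields $\E\langle C_tz_t,C_t\dot z_t\rangle=0$, that is,
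\[
\tr(AC_t\dot U_t)=\E\langle Ax,C_t\dot z_t\rangle=-t\,\E\langle By,C_t\dot z_t\rangle.
\]
At $t=0$ the last expectation is $\E\langle BQx+B\eta,A\Omega x+B\eta\rangle=\I(A,B,Q)$.

(ii) The function $\I$ is rational in $d$, so it vanishes on all of $(0,\infty)^n$. Let $d_i\downarrow0$ with the other coordinates fixed. Then $A$ tends to a positive semidefinite matrix of rank $n-1$. Hence the eigenvalues of $L_A$ stay away from zero, and $\Omega=O(1/d_i)$. Since $BA=M^\top$ is constant,
\[
0=\lim_{d_i\downarrow0}d_i^2\,\I(A,B,Q)=\ell_i^2|q_i|^2\langle\Sigma q_i,q_i\rangle.
\]
As $\Sigma\geq0$ and $(q_i)$ is a basis, $\Sigma=0$.
\end{proof}

We can now prove a lower bound without a rate. The normalized measures are not compact in $\Pt$, so we pass to the limit in the sets $K_\mu$ instead.

\begin{lemma}\label{lem_qual}
Let $\kappa>\kappa_*$. If $\mu_k$ are normalized and $\delta_\kappa(\mu_k)\to0$, then $r(\mu_k)\to0$.
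\end{lemma}

\begin{proof}
We may assume that $K_{\mu_k}$ converges in the Hausdorff distance to a compact set $K$. Then $\Phi_{\mu_k}$ converges locally uniformly to $\Phi(M):=\max_{Q\in K}\tr(MQ)$. An orthogonal matrix $R$ lies in $K$ if and only if $\Phi(R^\top)=n$, that is, if and only if $D_{\mu_k}(R)\to0$. By \eqref{eq_D}, $G:=K\cap\Orth(n)$ is a closed subgroup, and it is enough to show that its Lie algebra $\g$ is $\so(n)$.

\emph{Step 1. If $A,B\in\Ck$ and $M=AB\in\M$, there is $Q\in G$ with}
\begin{equation}\label{eq_group}
\tr(ABQ)=\Phi(AB),\qquad BQ-Q^\top B\in L_A\g .
\end{equation}
Let $Q\in K$ be a limit point of the matrices given by Lemma \ref{lem_select} for $\mu_k$ and $M$. It satisfies the first identity. For any pair in $\F_M^\kappa$ and all small $t>0$, Lemmas \ref{lem_select} and \ref{lem_inherit} give in the limit $U_t\in K$ and $\Phi(AC_t)\leq\tr(AC_tU_t)$. Thus $\tr(AC_tU_s)\leq\tr(AC_tU_t)$ for small $s,t>0$, and so $\tr(AC_t\dot U_t)=0$. By Lemma \ref{lem_pole}(i), $\I(\cdot,\cdot,Q)$ vanishes on $\F_M^\kappa$, which is nonempty and open in $\F_M$. By Lemma \ref{lem_pole}(ii), $Q$ is orthogonal. Then \eqref{eq_CU} shows that $U_t$ is orthogonal too. Hence $U_t\in G$ for small $t\geq0$, and $\Omega=\dot U_0\in\g$.

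\emph{Step 2. $\g\neq0$.} Suppose that $\g=0$, so that $G$ is finite. If $Q\in\Orth(n)$ and $Q\neq\pm I$, the equation $BQ=Q^\top B$ defines a proper subspace of the symmetric matrices. Hence the matrix in \eqref{eq_group} is $\pm I$ for a dense set of pairs in $\Ck\times\Ck$. It cannot be $-I$, since $\Phi(AB)\geq\tr(AB)>0$. By continuity,
\begin{equation}\label{eq_trivial}
\Phi(AB)=\tr(AB)\qquad\forall A,B\in\Ck.
\end{equation}
Consider
\[
A=\begin{pmatrix}1&s\\ s&3\end{pmatrix}\oplus I_{n-2},\qquad B=\begin{pmatrix}1&-s\\ -s&3\end{pmatrix}\oplus I_{n-2}.
\]
For $s=1$ their extreme eigenvalues are $2\pm\sqrt2$, whose ratio is $\kappa_*$. We can thus fix $s>1$ with $A,B\in\Ck$. The first diagonal entry of $M_0:=AB$ is $1-s^2<0$.

Let $x,x'$ be independent with law $\mu_k$, let $v:=x'-x$, and let $M$ be any matrix. Put $y:=x'$ if $\langle Mv,v\rangle<0$, and $y:=x$ otherwise. The condition is symmetric in $x$ and $x'$. Hence $y\sim\mu_k$ and
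\[
\Phi_{\mu_k}(M)-\tr M\geq\E\langle x,M(y-x)\rangle=\tfrac12\,\E\,\langle Mv,v\rangle_-,
\]
where $a_-:=\max\{-a,0\}$. Take $M=PM_0P^\top$ and average over $P\in\Orth(n)$. Since $\E|v|^2=2n$, we get, for the invariant probability measures,
\[
\int_{\Orth(n)}\big(\Phi_{\mu_k}(PM_0P^\top)-\tr M_0\big)\,dP\geq n\int_{S^{n-1}}\langle M_0u,u\rangle_-\,du>0.
\]
The lower bound does not depend on $k$. As $\Ck$ is invariant under conjugation by $P$, this contradicts \eqref{eq_trivial}.

\emph{Step 3. $\g=\so(n)$.} Let $\Xi\in\g$, and let $A\in\Ck$ have distinct eigenvalues. By Lemma \ref{lem_matrices}(ii) there are $B_s\to I$, as $s\to0$, with $R(AB_s)=e^{s\Xi}$. For small $s$, Step 1 applies to $(A,B_s)$. The matrix $e^{s\Xi}$ belongs to $K$ and is the only maximizer of $\tr(AB_s\,\cdot)$ among contractions, so $Q=e^{s\Xi}$. Therefore
\[
L_A\g\ni B_se^{s\Xi}-e^{-s\Xi}B_s=2s\,\Xi+o(s).
\]
Thus $\g\subseteq L_A\g$, and equality holds by dimension. Such matrices $A$ form an open set and $L_A$ is linear in $A$, so $L_A\g\subseteq\g$ for every symmetric $A$. Fix $\Xi\in\g\setminus\{0\}$. For orthonormal $u,v$ we obtain
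\[
\g\ni L_{vv^\top}L_{uu^\top}\Xi=\langle u,\Xi v\rangle\,(uv^\top-vu^\top).
\]
The coefficient is nonzero for a dense set of orthonormal pairs, and so $\g=\so(n)$.
\end{proof}

To obtain the linear rate we rescale the nonlinear part of the optimal plans by $r(\mu)$. We first remove the rotation $R(AB)$, which leaves a transport problem with a weighted cost. For elliptical measures this reduction appears in \cite[Theorem 2.10]{dBMR}, where it is credited to Ansari and R\"uschendorf.

\begin{proof}[Proof of Theorem \ref{th_main}(ii)]
By (i), only the first inequality in \eqref{eq_main} remains. Suppose that no $c>0$ works. By \eqref{eq_r}, there are normalized measures $\mu_k$ with
\[
r_k:=r(\mu_k)>0,\qquad\eps_k:=\delta_\kappa(\mu_k)=o(r_k).
\]
Then $\eps_k\to0$, and Lemma \ref{lem_qual} gives $r_k\to0$. We write $D_k:=D_{\mu_k}$.

Let $M\in\M$, $(A,B)\in\F_M^\kappa$ and $0<t\leq1$. Take $Q$ and $(x,y)$ from Lemma \ref{lem_select} for $\mu_k$, and set
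\[
R:=R(M),\qquad S:=MR,\qquad\zeta:=R^\top y-x,\qquad\Gamma:=\E[\zeta x^\top]=R^\top Q-I.
\]
Since $x$ and $x+\zeta$ are normalized,
\begin{equation}\label{eq_Gamma}
\E[\zeta\zeta^\top]=-(\Gamma+\Gamma^\top).
\end{equation}
This matrix depends only on $k$ and $M$, and not on $A,B,t$. For every $\mu_k$-pair we have $\E\langle x,My\rangle=\tr S-\frac12\|R^\top y-x\|_S^2$. Hence optimality, together with $\|S\|\|S^{-1}\|\leq\kappa^2$, gives
\begin{equation}\label{eq_zeta}
\|\zeta\|_S=W_S(\mu_k,(R^\top)_\#\mu_k),\qquad\max\{D_k(R),|\Gamma|\}\leq\|\zeta\|_2\leq\kappa r_k .
\end{equation}

Next we define matrices that do not depend on $k$:
\[
F_t:=A+tBR=A^{-1}(A^2+tS),\qquad H_t:=t(A^2+tS)^{-1}\in\Symp .
\]
Let $F_t=Y_tO_t$ with $Y_t\in\Symp$ and $O_t\in\SO(n)$. Then
\[
Ax+tBy=F_t(x+H_tS\zeta),\qquad C_t^2-Y_t^2=t\,(BR\Gamma A+A\Gamma^\top R^\top B).
\]
In particular $|C_t-Y_t|\lesssim t|\Gamma|$. Applying $F_t^{-1}$ in \eqref{eq_select}, we find
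\begin{equation}\label{eq_key}
W_2\big(\law(x+H_tS\zeta),(O_t^\top)_\#\mu_k\big)\lesssim t|\Gamma|+\eps_k .
\end{equation}
The implied constants are uniform in $k$, in $t\in(0,1]$, and in $(A,B)$ ranging in a compact set.

\emph{Step 1. If $P_k\in\SO(n)$ and $P_k\to I$, then $D_k(P_k)=o(r_k)$.} Fix $A\in\Ck$ with distinct eigenvalues, and a compact neighborhood $\mathcal V\subseteq\Ck$ of $I$ with $A\mathcal V\subseteq\M$. By \eqref{eq_zeta} and \eqref{eq_key},
\[
D_k(O_t)\lesssim tr_k+\eps_k\qquad\forall B\in\mathcal V,\ t\in(0,1].
\]
Fix $t$. At $B=I$ we have $R=O_t=I$ and $Y_t=A+tI$. Differentiating $A+tBR=Y_tO_t$ with respect to $B$ at this point, and subtracting the transpose, gives $2t\,dR=L_{A+tI}\,dO_t$. By Lemma \ref{lem_matrices}(ii), $B\mapsto O_t$ is a submersion at $I$, so the image of $\mathcal V$ contains $P_k$ for large $k$. Hence $\limsup_kD_k(P_k)/r_k\lesssim t$, and we let $t\downarrow0$.

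\emph{Step 2. For fixed $M$ we have $|\Gamma|=o(r_k)$.} Let $P_k:=\exp\frac12(\Gamma-\Gamma^\top)$. By \eqref{eq_Gamma} and \eqref{eq_zeta}, $P_k=I+\Gamma+O(r_k^2)$, and so $P_k\to I$. From \eqref{eq_zeta}, the triangle inequality and Step 1 we get
\[
\|\zeta\|_S\leq W_S(\mu_k,(P_k)_\#\mu_k)+\|x+\zeta-P_kx\|_S\leq\|\zeta-\Gamma x\|_S+o(r_k).
\]
The vector $\zeta-\Gamma x$ is uncorrelated with $x$. Therefore
\[
|S^{1/2}\Gamma|^2=\|\Gamma x\|_S^2=\|\zeta\|_S^2-\|\zeta-\Gamma x\|_S^2=o(r_k^2).
\]
Consequently, for fixed $A,B,t$, the left-hand side of \eqref{eq_key} is $o(r_k)$.

\emph{Step 3. Comparison of two factorizations.} Fix $M$, and let $\Lambda\geq0$ be any limit point of the bounded sequence $r_k^{-2}S\,\E[\zeta\zeta^\top]S$. Let $(A,B),(A',B')\in\F_M^\kappa$ and $t,t'\in(0,1]$, and mark by a prime the objects attached to the second choice. Write $H:=H_t$ and $H':=H'_{t'}$. We claim that
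\begin{equation}\label{eq_compare}
O_t=O'_{t'}\quad\Longrightarrow\quad\tr(H\Lambda)\leq\tr(H'H^{-1}H'\Lambda).
\end{equation}
Indeed, $\langle x,H^{-1}u\rangle=t^{-1}\langle Ax,F_tu\rangle$ for all $u$. By the first part of Lemma \ref{lem_inherit}, the coupling $(x,x+HS\zeta)$ is therefore optimal for $W_{H^{-1}}$. If $O_t=O'_{t'}$, Step 2 shows that the laws of $x+HS\zeta$ and $x'+H'S\zeta'$ are at distance $o(r_k)$. Hence
\[
\|HS\zeta\|_{H^{-1}}\leq W_{H^{-1}}\big(\mu_k,\law(x'+H'S\zeta')\big)+o(r_k)\leq\|H'S\zeta'\|_{H^{-1}}+o(r_k).
\]
By \eqref{eq_Gamma}, $\zeta$ and $\zeta'$ have the same covariance. Dividing by $r_k$, squaring and passing to the limit, we get \eqref{eq_compare}.

\emph{Step 4. If $E$ is a two-dimensional subspace and $R$ is a sufficiently small rotation of $E$ fixing $E^\perp$, then $D_k(R)=o(r_k)$.} Choose $A_0\in\Ck$ with distinct eigenvalues and $A_0E=E$. By Lemma \ref{lem_matrices}(ii), applied in $E$, every sufficiently small such rotation is $R=R(M)$ with $M=A_0B_0\in\M$, where $B_0\in\Ck$ is the identity on $E^\perp$. We may take $p_1,p_2,q_1,q_2\in E$ and the remaining $p_i,q_i$ in $E^\perp$. Then all the matrices in \eqref{eq_fiber} preserve $E$ and $E^\perp$.

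Let $(A,B)\in\F_M^\kappa$. On $E^\perp$ the matrix $F_t=A+tB$ is symmetric and positive, so $O_t=I$ there. On $E$, let $J$ be the rotation by $\pi/2$, and let $\tr_E$ denote the trace of the restriction to $E$. Every symmetric $Y$ on $E$ satisfies $Y+JYJ^{-1}=(\tr Y)I$, and $J$ commutes with rotations. Computing $F_t+JF_tJ^{-1}$ in two ways gives
\[
(\tr_EY_t)\,O_t=(\tr_EA)\,I+t\,(\tr_EB)\,R\qquad\text{on }E.
\]
Thus, if we take $t=s\tr_EA/\tr_EB$ with $s>0$ small, the rotation $O_t$ depends on $s$ and $R$ but not on $(A,B)$. In the coordinates \eqref{eq_fiber} we have
\[
\lim_{s\downarrow0}\frac{H_t}{s}=V(d):=\frac{\tr_EA}{\tr_EB}\,A^{-2}.
\]
Put $g(d):=\tr(V(d)\Lambda)$. Dividing \eqref{eq_compare} by $s$ and letting $s\downarrow0$, we obtain, for all $d,d'$ in the nonempty open set that parametrizes $\F_M^\kappa$,
\[
g(d)\leq\tr\big(V(d')V(d)^{-1}V(d')\Lambda\big)=2g(d')-g(d)+O(|d'-d|^2)\qquad\text{as }d'\to d.
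\]
Hence $\nabla g=0$ on that set. Being rational, $g$ is constant on $(0,\infty)^n$.

Now let $d_i\downarrow0$ with the other coordinates fixed. Then $\tr_EA=d_1|p_1|^2+d_2|p_2|^2$ stays away from zero, and $\tr_EB=O(1/d_i)$. Since $g$ is constant, $\tr(A^{-2}\Lambda)=O(1/d_i)$. It follows that
\[
|q_i|^2\langle\Lambda q_i,q_i\rangle=\lim_{d_i\downarrow0}d_i^2\tr(A^{-2}\Lambda)=0.
\]
This holds for all $i$, so $\Lambda=0$. As $\Lambda$ was an arbitrary limit point, $\|\zeta\|_2=o(r_k)$, and \eqref{eq_zeta} gives $D_k(R)=o(r_k)$.

\emph{Step 5. Conclusion.} By \eqref{eq_D}, the rotations with $D_k(R)=o(r_k)$ form a subgroup of $\SO(n)$. By Step 4 it contains all planar rotations, so it is $\SO(n)$. Choose $R_k\in\SO(n)$ with $D_k(R_k)=r_k$. Along a subsequence $R_k\to R$, and Step 1 gives
\[
r_k\leq D_k(R)+D_k(R^\top R_k)=o(r_k),
\]
a contradiction.
\end{proof}

\section{Proof of Theorem \ref{th_generic}}\label{sec_generic}

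Let $A,B\in\Symp$ and $M=AB$. Since $\mu$ is absolutely continuous, Brenier's theorem shows that the $M$-optimal pair $(x,y)$ is unique in law. By compactness, this law and its correlation $Q(M)$ depend continuously on $M$. We define $C_t$ and $U_t$ by \eqref{eq_CU} with $Q=Q(M)$. The law of $Ax+tBy$ is absolutely continuous for all $t\geq0$ \cite{McCann}, so $C_t$ is invertible for all $t\geq0$.

Let $Z$ be the set of pairs in the statement. An element of $\LS(\mu)$ is determined by its mean and covariance. Hence, for $t>0$,
\[
(A,tB)\in Z\quad\Longleftrightarrow\quad\law(Ax+tBy)=(C_t)_\#\mu .
\]
In particular $Z$ is relatively closed.

Suppose that $Z$ has positive measure. By Fubini's theorem in polar coordinates for $B$, there is a set $Z'$ of pairs, of positive measure, for which $\mathcal T:=\{t>0:(A,tB)\in Z\}$ has positive length. Fix $(A,B)\in Z'$. Lemma \ref{lem_inherit} with $\eps=0$ gives
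\[
\tr(AC_tU_s)\leq\Phi_\mu(AC_t)\leq\tr(AC_tU_t)\qquad\forall s,t\in\mathcal T.
\]
Almost every $t\in\mathcal T$ is approached by points of $\mathcal T$ from both sides, and there $\tr(AC_t\dot U_t)=0$. This function of $t$ is real analytic near $[0,\infty)$, so it vanishes identically. By Lemma \ref{lem_pole}(i),
\[
\I(A,B,Q(AB))=0\qquad\forall(A,B)\in Z'.
\]
We now apply Fubini's theorem in the coordinates $(M,d)$ of Lemma \ref{lem_matrices}(i), and then Lemma \ref{lem_pole}(ii). We find a set $\mathcal N\subseteq\M$ of positive measure such that $Q(M)$ is orthogonal for all $M\in\mathcal N$.

Let $M=AB\in\mathcal N$ and $Q=Q(M)$. Then $\|y-Qx\|_2^2=n-|Q|^2=0$, so $y=Qx$ and $Q_\#\mu=\mu$. The linear map $BQA^{-1}$ is the optimal map from $A_\#\mu$ to $B_\#\mu$. It thus agrees with the gradient of a convex function on a set of positive Lebesgue measure. By Alexandrov's theorem it is the Hessian of that function at some density point of the set, so it is symmetric and positive semidefinite. Hence the invertible matrix $MQ=A(BQA^{-1})A$ belongs to $\Symp$, that is, $Q=R(M)$.

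The map $M\mapsto R(M)$ is a submersion, because the polar decomposition is a diffeomorphism. The closed subgroup $\{R\in\SO(n):R_\#\mu=\mu\}$ contains $R(\mathcal N)$, and therefore has positive Haar measure. Since $\SO(n)$ is connected, this subgroup is all of $\SO(n)$. So $\mu$ is radially symmetric, contrary to the hypothesis.\hfill$\square$

\begin{remark}
By Theorem \ref{th_generic}, a normalized absolutely continuous generator with $\rho(\mu)>0$ has $\delta_\kappa(\mu)>0$ for every $\kappa>1$. Nevertheless, the threshold in Theorem \ref{th_main}(ii) cannot be lowered for such generators. Given $\kappa<\kappa'<\kappa_*$, let $\mu$ be the measure built in Section \ref{sec_counter} for $\kappa'$. Let $\mu_k\to\mu$ in $\Pt$ be normalized and absolutely continuous, for instance rescaled Gaussian convolutions of $\mu$. Since $|Ax+By-(A+B)x|\leq\|B\||x-y|$, the quantity $\delta_\kappa(\mu_k)$ is at most the supremum of $\|x-y\|_2$ over $AB$-optimal $\mu_k$-pairs, with $A,B\in\Ck$ of norm one. Any limit of such pairs is an optimal $\mu$-pair for two matrices in $\mathcal C_{\kappa'}$, and so satisfies $x=y$. By compactness $\delta_\kappa(\mu_k)\to0$, while $\rho(\mu_k)\to\rho(\mu)>0$.
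\end{remark}

\end{document}
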